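\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cnt}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\drift}{\mathrm{drift}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\skp}{\mathsf{skip}}
\newcommand{\rep}[1]{\langle #1 \rangle}

\title{The State Cost of Splitting Approximate Bisimulations for Continuous-Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The State Cost of Splitting Approximate Bisimulations}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Spork et al.\ showed that two $(\varepsilon,\delta)$-bisimilar continuous-time Markov chains with $n$ states are connected by one step that changes only transition probabilities and one that changes only exit rates, through a chain with $n^2$ states. We determine, up to a constant factor in the tolerances, when this blow-up is avoidable. Fix $0<\varepsilon\le\alpha<1$ and $0<\delta\le\beta$, and allow any number of such steps whose tolerances sum to at most $(\alpha,\beta)$. If $(\alpha-\varepsilon)\beta>(1-\varepsilon)\delta$, then chains with $\mathcal{O}(n)$ states suffice. If $(\alpha-\varepsilon)\beta\le(1-\varepsilon)\delta/200$, then in the worst case some chain needs $\Omega(n^2)$ states. We also show that making an approximate bisimulation transitive, by passing to strongly bisimilar chains, can require $\Omega(n^2)$ states, even if the probability tolerance may grow to any $\alpha<1/6$ and the rate tolerance to any constant.
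\end{abstract}

\section{Introduction}

Continuous-time Markov chains (CTMCs) serve as models of queues, fault trees and reaction networks. Every state has an exit rate, which governs how long the chain stays there, and a distribution over successors, which governs where it goes next. Both kinds of parameters are usually estimates, so one needs to compare models that agree only approximately. For this purpose, Spork, Baier, Katoen, Kl\"uppelholz and Piribauer~\cite{SBKKP} introduced \emph{$(\varepsilon,\delta)$-bisimilarity}, written $\sim_{\varepsilon,\delta}$. Related states may differ by $\varepsilon$ in their transition probabilities and by a factor $e^\delta$ in their exit rates.

With two tolerances, the two sources of error can be studied one at a time. This is justified by a splitting theorem~\cite[Thm.~12]{SBKKP}: if $\M\sim_{\varepsilon,\delta}\N$, then
\[
\M\sim_{\varepsilon,0}\K\sim_{0,\delta}\N
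\]
for some CTMC $\K$. In~\cite{SBKKP}, this is how the bounds for changes of rates are carried over to the general case. However, $\K$ is built on the product of the two state spaces. Any analysis of $\K$, such as a spectral decomposition, thus deals with $n^2$ states instead of $n$. We ask whether the product is needed.

\begin{example}\label{ex:intro}
Let $\M$ run through a cycle of $m$ equally labeled states. They have pairwise different exit rates in $[1,e^\delta]$ and pairwise different probabilities in $[0,\varepsilon]$ of leaving for a goal state, where $\varepsilon<1/2$. Let $\N$ be a similar cycle whose length $m'$ is coprime to $m$. A chain $\K$ as above has the rates of $\M$ and the goal probabilities of $\N$. It therefore counts steps modulo $mm'$.

This obstacle disappears if one more step is allowed. First set all rates on the cycle of $\M$ to $e^{\delta/2}$, then switch to the probabilities of $\N$, and finally restore the rates of $\N$. The three steps have tolerances $(0,\delta/2)$, $(\varepsilon,0)$ and $(0,\delta/2)$, and no new states are needed.
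\end{example}

Tolerances add up along a sequence of steps, so a longer sequence separates the two sources of error just as well. One might also accept somewhat larger total tolerances in return for smaller chains. We show that in general neither relaxation helps, until the total tolerances reach a threshold. For $\varepsilon=\delta$, this threshold is of order $\sqrt{\delta}$. Within a constant factor of it, the required number of states falls from quadratic to linear.

\paragraph{Main Contributions.} Fix $0<\varepsilon\le\alpha<1$ and $0<\delta\le\beta$, where $(\alpha,\beta)$ bounds the sums of the tolerances of all steps. We prove the following results.
\begin{itemize}
\item With two steps, $n^2-\mathcal{O}(n)$ states are necessary in the worst case, for every such $(\alpha,\beta)$. With three steps, $\mathcal{O}(n)$ states suffice if $(\alpha-\varepsilon)\beta>(1-\varepsilon)\delta$ (\Cref{sec:splittings}).
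\item Our main result is that $\Omega(n^2)$ states are necessary in the worst case if $(\alpha-\varepsilon)\beta\le(1-\varepsilon)\delta/200$, for any number of steps and arbitrary intermediate CTMCs. If $\alpha\beta\le\delta/81$, a quadratic bound holds even for steps that separate the errors only roughly, in that each has probability tolerance at most $\varepsilon/8$ or rate tolerance at most $\delta/8$ (\Cref{sec:lower}).
\item Any two $(\varepsilon,\delta)$-bisimilar CTMCs are strongly bisimilar to CTMCs with $\mathcal{O}(n^2)$ states that are related by a \emph{transitive} $(\varepsilon,\delta)$-bisimulation. This order is optimal even if a transitive $(\alpha,\beta)$-bisimulation with $\alpha<1/6$ is accepted. The result also covers discrete-time chains (\Cref{sec:transitive}).
\end{itemize}
The constants in these bounds may depend on the tolerances, and we give them explicitly.

\paragraph{Related Work.}
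In discrete time, $\varepsilon$-bisimulations are due to Desharnais et al.~\cite{DLT}, and their description by couplings can be found in~\cite{TDZ,SAPB}. The product construction of~\cite{SBKKP} is the only splitting of $(\varepsilon,\delta)$-bisimilarity that we know of, and we know of no earlier lower bound on the size of a splitting.

Transitive approximate bisimulations are the ones that yield quotients, and they are known to behave differently from general ones. Kiefer and Tang~\cite{KT} show that merging states along the transitive closure of $\varepsilon$-bisimilarity can inflate the tolerance by an unbounded factor. Spork et al.~\cite{SAPB} show that deciding transitive $\varepsilon$-bisimilarity is NP-complete, and that transitive notions can distinguish bisimilar chains. In view of the last fact, it may help to replace the given chains by larger bisimilar ones. We quantify how much larger they have to be. The search for a small approximation of a \emph{single} chain is studied in~\cite{BBLM,KT}. In our setting both chains are small already, and the cost arises in getting from one to the other.

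Two of our ingredients are classical. Adding noise before rounding is known as dithering~\cite{GS}, and randomized roundings that rarely separate nearby points are common in approximation algorithms, see, e.g.,~\cite{KlT}. Our lower bounds use a discrete version of monotone circle maps of degree one. Such maps never move two points that are at most one period apart to more than one period apart, a fact that underlies Poincar\'e's rotation number~\cite{Ghys}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Couplings.} A \emph{coupling} of distributions $\mu,\nu$ on finite sets is a joint distribution with marginals $\mu$ and $\nu$. If $\mu$ and $\nu$ have total variation distance $\eta$, then some coupling gives mass $1-\eta$ to the diagonal. A nonnegative measure whose marginals are pointwise at most $\mu$ and $\nu$ can be completed to a coupling by adding a multiple of the product of the two remainders. Now suppose that the nodes of a finite tree carry distributions and that each edge carries a coupling of the distributions at its ends. Then there is a joint distribution that has all these couplings as marginals: sample at a root and proceed outwards by conditional distributions. This is called \emph{gluing}~\cite{Villani}.

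\smallskip\noindent
\textbf{Relations.} We write $RR'=\{(s,u)\mid \exists t\colon (s,t)\in R,\ (t,u)\in R'\}$ for composition, $R^{-1}$ for the inverse, and $R^j$ for the $j$-th power, where $R^0=\id$.

\smallskip\noindent
\textbf{Markov chains.} A \emph{CTMC} $\M=(S,P,E,s_{init},L)$ consists of a finite set $S$ of states, a distribution $P(s,\cdot)$ on $S$, an exit rate $E(s)>0$ and a label $L(s)$ for every $s\in S$, and an initial state $s_{init}$. Self-loops are allowed. We write $|\M|=|S|$, and $\M\oplus\N$ for the disjoint union. A discrete-time Markov chain (\emph{DTMC}) is treated as a CTMC in which all exit rates are~$1$.

\smallskip\noindent
\textbf{Bisimulation.} Let $\varepsilon,\delta\ge0$. Following~\cite[Def.~5]{SBKKP}, an \emph{$(\varepsilon,\delta)$-bisimulation} is a reflexive and symmetric relation $R$ on $S$ such that every $(s,t)\in R$ satisfies $L(s)=L(t)$, $|\ln E(s)-\ln E(t)|\le\delta$, and
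\begin{equation}\label{eq:eps}
P(s,A)\le P(t,R(A))+\varepsilon\qquad\text{for all }A\subseteq S,
\end{equation}
where $R(A)$ is the image of $A$. We write $\M\sim_{\varepsilon,\delta}\N$ if such a relation on $\M\oplus\N$ contains the pair of initial states. Tolerances add up under composition, and $\sim_{0,0}$ is strong bisimilarity $\sim$~\cite[Thm.~7]{SBKKP}. On DTMCs, $\sim_{\varepsilon,0}$ is $\varepsilon$-bisimilarity. For a reflexive, symmetric and label-preserving $R$, condition~\eqref{eq:eps} holds for all $(s,t)\in R$ iff for all $(s,t)\in R$ some coupling of $P(s,\cdot)$ and $P(t,\cdot)$ gives mass at least $1-\varepsilon$ to $R$~\cite[Lem.~3.3]{SAPB}.

\smallskip\noindent
\textbf{Links.} We will use a directed form of this characterization. A \emph{link} from $\M$ to $\N$ is a relation $R\subseteq S^\M\times S^\N$ that relates only equally labeled states. Its \emph{loss} is the least $\eta\ge0$ such that, for all $(s,t)\in R$, some coupling of $P(s,\cdot)$ and $P(t,\cdot)$ gives mass at least $1-\eta$ to $R$. Its \emph{drift} is the least $\zeta\ge0$ with $|\ln E(s)-\ln E(t)|\le\zeta$ for all $(s,t)\in R$.

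\begin{lemma}\label{lem:links}
\begin{enumerate}
\item $\M\sim_{\varepsilon,\delta}\N$ iff the initial states are related by a link from $\M$ to $\N$ with loss at most $\varepsilon$ and drift at most $\delta$.
\item Loss and drift are invariant under inversion and subadditive under composition. For a union of two links, each is at most the larger of the two values.
\end{enumerate}
\end{lemma}

Complete proofs of all results are given in the appendix.

\section{Splittings and Their Width}\label{sec:splittings}

In this section, $0<\varepsilon\le\alpha<1$ and $0<\delta\le\beta$. We state the main theorem (\Cref{sec:def}) and then treat splittings with two and three steps (\Cref{sec:short}).

\subsection{Definition and Main Theorem}\label{sec:def}

\begin{definition}
A \emph{decomposition} of a pair $(\M,\N)$ into $r\ge1$ steps is a sequence of CTMCs
\[
\M=\K_0\sim_{\varepsilon_1,\delta_1}\K_1\sim_{\varepsilon_2,\delta_2}\cdots\sim_{\varepsilon_r,\delta_r}\K_r=\N .
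\]
It has \emph{budget} $(\alpha,\beta)$ if $\sum_i\varepsilon_i\le\alpha$ and $\sum_i\delta_i\le\beta$. Its \emph{width} is $\max_i|\K_i|$. It is a \emph{splitting} if for every $i$ we have $\varepsilon_i=0$ or $\delta_i=0$.
\end{definition}

Let $W(n)$ be the least $w$ such that every pair of $(\varepsilon,\delta)$-bisimilar CTMCs with at most $n$ states each has a splitting with budget $(\alpha,\beta)$ and width at most $w$. Clearly $W(n)\ge n$, and~\cite[Thm.~12]{SBKKP} gives $W(n)\le n^2$. The relevant parameter turns out to be the \emph{slack}
\[
\sigma=\frac{\alpha-\varepsilon}{1-\varepsilon}\cdot\frac{\beta}{\delta}.
\]

\begin{theorem}\label{thm:main}
Fix $0<\varepsilon\le\alpha<1$ and $0<\delta\le\beta$.
\begin{enumerate}
\item If $\sigma>1$, then $W(n)=\Theta(n)$.
\item If $\sigma\le1/200$, then $W(n)=\Theta(n^2)$. More precisely, $W(n)\ge(1-o(1))\frac{n^2}{4k}$ for $k=\lceil264\max\{\alpha/\varepsilon,\beta/\delta\}\rceil$.
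\end{enumerate}
\end{theorem}

The two items follow from \Cref{thm:rounding,thm:padded} below. Note that $\sigma=0$ if $\alpha=\varepsilon$. So without extra probability tolerance, no fixed amount of extra rate tolerance avoids quadratic width.

\subsection{Splittings with Two and Three Steps}\label{sec:short}

For two steps, the cycles of \Cref{ex:intro} show that the product is essentially optimal, whatever the slack.

\begin{proposition}\label{prop:two}
For every $n\ge4$ there are CTMCs $\M\sim_{\varepsilon,\delta}\N$ with at most $n$ states such that every splitting of $(\M,\N)$ with two steps and budget $(\alpha,\beta)$ has width at least $(n-1)(n-2)$.
\end{proposition}

With three steps, one can try to imitate \Cref{ex:intro} by rounding the rates of both chains to a common grid. A deterministic rounding fails, because the rates of related states may be rounded to different grid points. A randomized rounding makes this event unlikely, and its probability can be charged to the middle step.

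\begin{theorem}\label{thm:rounding}
Let $d\ge1$ be an integer with $\sigma\ge1+1/d$, and let $\M\sim_{\varepsilon,\delta}\N$. Then there are CTMCs $\widehat\M,\widehat\N$ with $|\widehat\M|\le(d+1)|\M|$, $|\widehat\N|\le(d+1)|\N|$ and
\[
\M\sim_{0,\beta/2}\widehat\M\sim_{\alpha,0}\widehat\N\sim_{0,\beta/2}\N .
\]
\end{theorem}

\paragraph{Proof sketch.} Whenever a state is entered, add uniform noise to the logarithm of its rate and round the result to a multiple of $\beta/(d+1)$. The rounded value is stored in the state, and there are at most $d+1$ possibilities for it. The values of related states can be coupled to agree with probability at least $1-(1+1/d)\delta/\beta$. \qed

\section{Quadratic Lower Bounds for Any Number of Steps}\label{sec:lower}

We first define the chains used in the lower bounds (\Cref{sec:counter}). We then identify a property that small chains must pass on from step to step (\Cref{sec:phases}), and derive the bounds from it (\Cref{sec:bounds}). Unless stated otherwise, $\varepsilon,\delta\ge0$.

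\subsection{Counter CTMCs}\label{sec:counter}

Let $p\ge2$ and $k\ge1$ be integers. The elements of $\Z_{kp}$ are called \emph{positions}. The \emph{phase} of a position is its residue modulo $p$, and $x\equiv y$ means that $x$ and $y$ have the same phase. Let $\rep{x}$ be the representative of $x$ in $(-kp/2,kp/2]$ and let $\|x\|=|\rep{x}|$. The \emph{distance} of $x$ and $y$ is $\|x-y\|$. Two \emph{letters} act on positions:
\[
\inc(x)=x+1,\qquad
\skp(x)=\begin{cases}x+1,&\text{if }x\equiv0,\\ x,&\text{otherwise.}\end{cases}
\]

\begin{definition}
The \emph{counter CTMC} $\Cnt=\Cnt(p,k,\varepsilon,\delta)$ has an absorbing, uniquely labeled state $g$ with exit rate $1$, and a state $(x,\tau)$ with label $\tau$ for every position $x$ and letter $\tau$. With $\gamma(x)=\min\{\varepsilon\|x\|/p,\,1/3\}$, we set
\[
E((x,\tau))=e^{\delta\|x\|/p},\qquad P((x,\tau),g)=\gamma(x),
\]
and $P((x,\tau),(\tau'(x),\tau'))=(1-\gamma(x))/2$ for both letters $\tau'$. We write $\Cnt_x$ for $\Cnt$ with initial state $(x,\inc)$.
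\end{definition}

The chain has $2kp+1$ states, each with at most three successors. We will keep $k$ fixed and let $p$ grow, so that all rates stay in the fixed interval $[1,e^{\delta k/2}]$.

A letter changes the distance of two positions by at most one, and it does not change it if their phases agree. Hence a distance of at most $p$ is never exceeded.

\begin{lemma}\label{lem:bisimilar}
$\Cnt_0\sim_{\varepsilon,\delta}\Cnt_1$.
\end{lemma}

Outside $g$, each letter has probability at least $1/3$. This lets us steer several linked states at once. A \emph{diagram} is a finite tree in which each node carries a CTMC and one of its states, and each edge carries a link that relates the states at its ends.

\begin{lemma}\label{lem:steer}
Consider a diagram whose links have total loss less than $1/3$ and in which some node carries a state of $\Cnt$ other than $g$. Keeping all CTMCs and links, we can replace the states so that we obtain a diagram again, all states have label $\inc$, and the positions at the nodes carrying $\Cnt$ undergo any one of these operations:
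\begin{enumerate}
\item a \emph{rotation}, which adds a given $y\in\Z_{kp}$ to all positions;
\item a \emph{push} at a given phase, which adds $1$ to the positions of that phase and fixes the others.
\end{enumerate}
\end{lemma}

We say that a link relates a position if it relates a state with that position. By rotating one of two related positions to $0$, we obtain the next lemma.

\begin{lemma}\label{lem:distance}
Let $R$ be a link from $\Cnt$ to $\Cnt$ with $\loss(R)<1/3$ that relates positions $x$ and $y$. Then $\varepsilon\|x-y\|\le p\cdot\loss(R)$ and $\delta\|x-y\|\le p\cdot\drift(R)$.
\end{lemma}

For $\varepsilon,\delta>0$, the probabilities alone and the rates alone thus each reveal the position up to a few multiples of $p$. This is why the same argument will handle both kinds of steps.

\subsection{Small Chains Cannot Mix Phases}\label{sec:phases}

A link $T$ from $\Cnt$ to a CTMC $\K$ \emph{determines phases} if, for each state $w$ of $\K$, all positions that $T$ relates to $w$ have the same phase. The following proposition is the core of the paper. It says that if a second link $V$ connects states of different phases, and iterating $V$ does not lead far away, then $\K$ is large.

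\begin{proposition}\label{prop:lock}
Let $T$ be a link from $\Cnt$ to $\K$ that determines phases, let $V$ be a reflexive and symmetric link from $\K$ to $\K$, and let $D\ge1$ be an integer with $4D<k$. Assume that
\begin{enumerate}
\item[(i)] $3\,\loss(T)+\loss(V)+\loss(V^j)<1/3$ for $0\le j\le2D$, and
\item[(ii)] $TV^{2D+1}T^{-1}$ relates only positions of distance at most $Dp$.
\end{enumerate}
If $TVT^{-1}$ relates two positions of different phases, then $|\K|\ge kp(p-1)$.
\end{proposition}

\paragraph{Proof sketch.} Let $(w,w')\in V$ be related by $T$ to positions $a\not\equiv b$. Consider a position $c$ that is reached from $w$ by $j$ applications of $V$ and one of $T^{-1}$. We measure how far $c$ is ahead by counting the positions in the phases of $a$ and $b$ that it has passed. Steering never decreases this count. By (ii), its maximum has few possible values, so it is the same for some $j$ and $j+1$.

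At this maximum, $c$ has the phase of $a$ or of $b$, say of $b$, as otherwise we could push it further. Moreover, $c$ is the foremost position within $j+1$ applications of $V$, both from $w$ and from $w'$. Thus $w$ determines $c$ as well as the phase of $a$. By steering, these two take $kp(p-1)$ different pairs of values. \qed

\medskip
If $U$ is the next link of a decomposition, we apply this to $V=UU^{-1}\cup\id$. For small $\K$, it follows that $TU$ determines phases again. But a link of small loss that relates $\Cnt_0$ to $\Cnt_1$ cannot determine phases. This gives the following result.

\begin{proposition}\label{prop:sequence}
Let $\alpha,\beta\ge0$ and $r\ge1$, and let $\K_0,\dots,\K_r$ be CTMCs with $\K_0=\Cnt_0$ and $\K_r=\Cnt_1$. Let $T_i$ be links from $\Cnt$ to $\K_i$ with loss at most $\alpha$ and drift at most $\beta$, such that $T_0\subseteq\id$ and $T_r$ relates $(0,\inc)$ to $(1,\inc)$. For $1\le i\le r$, let $U_i$ be a link from $\K_{i-1}$ to $\K_i$ with $T_i\subseteq T_{i-1}U_i$ for which one of the following holds:
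\begin{enumerate}
\item[(a)] $\loss(U_i)\le\varepsilon/8$, where $0<\varepsilon\le\alpha\le1/18$ and $k\ge22\alpha/\varepsilon$;
\item[(b)] $\drift(U_i)\le\delta/8$ and $\loss(U_i)\le\alpha$, where $0<\delta\le\beta$, $\alpha\beta\le\delta/81$ and $k\ge22\beta/\delta$.
\end{enumerate}
Then $|\K_i|\ge kp(p-1)$ for some $i$.
\end{proposition}

In case (b), the proof steers about $\beta/\delta$ copies of $U_i$ at once, each with loss up to $\alpha$. This is where the product of the two budgets comes from.

\subsection{Lower Bounds on the Width}\label{sec:bounds}

A first consequence is that, among small chains, the two errors cannot be separated even approximately.

\begin{theorem}\label{thm:mixed}
Let $0<\varepsilon\le\alpha$, $0<\delta\le\beta$, $\alpha\beta\le\delta/81$ and $k\ge22\max\{\alpha/\varepsilon,\beta/\delta\}$. Every decomposition of $(\Cnt_0,\Cnt_1)$ with budget $(\alpha,\beta)$ and width less than $kp(p-1)$ has a step with both $\varepsilon_i>\varepsilon/8$ and $\delta_i>\delta/8$.
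\end{theorem}

\begin{example}
Let $0<\varepsilon=\delta\le1/81$. For $\alpha=\beta=\sqrt\delta/9$, \Cref{thm:mixed} gives $W(n)=\Omega(n^2)$. For $\alpha=\beta=2\sqrt\delta$ we have $\sigma\ge2$, so \Cref{thm:rounding} gives $W(n)\le2n$. Hence avoiding the product costs a square root in the tolerance.
\end{example}

Case (a) of \Cref{prop:sequence} does not involve rates. It shows that subdividing a classical $\varepsilon$-bisimulation into finer ones is expensive too.

\begin{corollary}\label{cor:dtmc}
Let $\delta=0$, $0<\varepsilon\le\alpha\le1/18$ and $k\ge22\alpha/\varepsilon$. Then $\Cnt_0$ and $\Cnt_1$ are $\varepsilon$-bisimilar DTMCs, and every decomposition of $(\Cnt_0,\Cnt_1)$ with budget $(\alpha,0)$ and all $\varepsilon_i\le\varepsilon/8$ has width at least $kp(p-1)$.
\end{corollary}

\Cref{thm:mixed} needs $\alpha\beta$ to be small, whereas the slack involves only the excess $\alpha-\varepsilon$. To match \Cref{thm:rounding}, we modify the counters so that most of the probability budget is used up in advance.

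\begin{theorem}\label{thm:padded}
Let $0<\varepsilon\le\alpha<1$, $0<\delta\le\beta$, $\sigma\le1/200$ and $k=\lceil264\max\{\alpha/\varepsilon,\beta/\delta\}\rceil$. For every $p\ge2$ there are CTMCs $\M\sim_{\varepsilon,\delta}\N$ with $2kp+2$ states each such that every splitting of $(\M,\N)$ with budget $(\alpha,\beta)$ has width at least $kp(p-1)$.
\end{theorem}

\paragraph{Proof sketch.} Take counters with a smaller parameter $\varepsilon'$. In every transition, let them fail with a probability $\theta$ close to $\varepsilon$, and give the failure states of the two chains different labels. A splitting has to spend $\theta$ of its budget on turning one kind of failure into the other. We condition all transitions of all its chains on not failing. What remains are links of small loss, to which \Cref{prop:sequence} applies. \qed

\section{The Cost of Transitivity}\label{sec:transitive}

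Transitivity is needed to form quotients. In~\cite{SBKKP} it is also assumed for the connection to quasi-lumpability (Prop.~10 there) and for the simultaneous uniformization of $(0,\delta)$-bisimilar chains (Sect.~5 there). A variant of the product of~\cite{SBKKP} shows that this assumption can always be met without changing the behavior of either chain.

\begin{proposition}\label{prop:trans-upper}
Let $\M\sim_{\varepsilon,\delta}\N$ have at most $n$ states each. There are $\M'\sim\M$ and $\N'\sim\N$ with at most $n^2+n$ states each whose initial states are related by a transitive $(\varepsilon,\delta)$-bisimulation on $\M'\oplus\N'$.
\end{proposition}

For the counters, the quadratic size remains necessary for far larger tolerances than in \Cref{thm:mixed}. In particular, there is no restriction on $\alpha\beta/\delta$.

\begin{theorem}\label{thm:trans-lower}
Let $0\le\varepsilon\le\alpha<1/6$ and $0\le\delta\le\beta$ with $\varepsilon+\delta>0$. Let $D=\lceil\min\{\alpha/\varepsilon,\beta/\delta\}\rceil$, omitting a fraction with denominator $0$, and let $k=4D+1$. If $\M'\sim\Cnt_0$ and $\N'\sim\Cnt_1$, and a transitive $(\alpha,\beta)$-bisimulation on $\M'\oplus\N'$ relates their initial states, then $|\M'|+|\N'|\ge kp(p-1)$.
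\end{theorem}

For $\delta=0$ and $0<\varepsilon\le1/7$, this gives $\varepsilon$-bisimilar DTMCs with $n$ states for which even a transitive $\frac17$-bisimulation requires $\Omega(\varepsilon n^2)$ states. For $\varepsilon=0$, it covers the setting in which only rates change.

\section{Conclusion and Future Work}

We studied how many states it takes to treat the two tolerances of an $(\varepsilon,\delta)$-bisimulation separately. For fixed tolerances, the product of~\cite{SBKKP} has the optimal order of size in the worst case as long as the slack is at most $1/200$, however many steps are used. Once the slack exceeds $1$, randomized rounding gives linear size. The same counters show that transitivity has quadratic cost for probability tolerances below $1/6$.

Two quantitative questions remain open. We did not optimize the constant $1/200$, and we do not know the growth of $W(n)$ for $1/200<\sigma\le1$. It could jump from quadratic to linear, or pass through intermediate exponents. Also, our lower bound is of order $n^2/\max\{\alpha/\varepsilon,\beta/\delta\}$, while the upper bound for small slack is $n^2$. We do not know whether a larger budget always saves such a factor.

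\appendix

\section{Proofs of \Cref{sec:prelim,sec:splittings}}

\begin{proof}[of \Cref{lem:links}]
We use the characterization of~\eqref{eq:eps} by couplings. An $(\varepsilon,\delta)$-bisimulation on $\M\oplus\N$, restricted to $S^\M\times S^\N$, is a link with the stated bounds. Conversely, if $R$ is such a link, then $R\cup R^{-1}\cup\id$ is an $(\varepsilon,\delta)$-bisimulation.

For $(s,t)\in R$ and $(t,u)\in R'$, glue the two couplings. The resulting successors satisfy $(s',t')\in R$ and $(t',u')\in R'$ with probability at least $1-\loss(R)-\loss(R')$. So the loss is subadditive. The other claims are immediate from the definitions. \qed
\end{proof}

\begin{proof}[of \Cref{prop:two}]
Let $\varepsilon'=\min\{\varepsilon,1-\alpha\}$, $m=n-1$ and $m'=n-2$. The chain $\M$ has equally labeled states $s_0,\dots,s_{m-1}$, where $s_0$ is initial, and an absorbing state $g$ with another label and rate $1$. State $s_j$ has rate $e^{\delta j/m}$. It moves to $g$ with probability $\varepsilon'j/m$ and to $s_{(j+1)\bmod m}$ otherwise. The chain $\N$ is defined likewise, with $m'$ in place of $m$ and states $t_j$. Relating all equally labeled states shows that $\M\sim_{\varepsilon,\delta}\N$.

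Let $\M\sim_{\alpha,0}\K\sim_{0,\beta}\N$, with corresponding links $R$ and $R'$. We claim that for each $j\ge0$ there is a state $z_j$ with $(s_{j\bmod m},z_j)\in R$ and $(z_j,t_{j\bmod m'})\in R'$. For $j=0$, take the initial state. Given $z_j$, glue the two couplings. One of the links is violated with probability at most $\alpha$, and $\M$ moves to $g$ with probability less than $1-\alpha$. Any remaining outcome of positive probability yields $z_{j+1}$.

Since $\drift(R)=0$, the rate of $z_j$ determines $j\bmod m$. Since $\loss(R')=0$, the probability that $z_j$ moves to a state labeled like $g$ determines $j\bmod m'$. As $m$ and $m'$ are coprime, $|\K|\ge mm'$.

The opposite order of the steps is symmetric. If both steps are of the same kind, then $\M\sim_{\alpha,0}\N$ or $\M\sim_{0,\beta}\N$. The argument above then applies with $\K=\N$ or $\K=\M$, which contradicts $mm'>n$. \qed
\end{proof}

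\begin{proof}[of \Cref{thm:rounding}]
Let $h=\beta/(d+1)$ and $\kappa=(\alpha-\varepsilon)/(1-\varepsilon)<1$. Let $\xi$ be uniform on $[-dh/2,dh/2]$. For a state $s$ of $\M$ or $\N$, let $\mu_s$ be the distribution of the point of $h\Z$ nearest to $\ln E(s)+\xi$. Its support has at most $d+1$ points, all within $(d+1)h/2=\beta/2$ of $\ln E(s)$.

Let $R$ be a link that witnesses $\M\sim_{\varepsilon,\delta}\N$, and let $(s,t)\in R$. The distributions of $\ln E(s)+\xi$ and $\ln E(t)+\xi$ have total variation distance at most
\[
\frac{\delta}{dh}=\Bigl(1+\frac1d\Bigr)\frac\delta\beta\le\kappa ,
\]
and hence so do $\mu_s$ and $\mu_t$. In particular, the supports for the two initial states have a common point $z_0$.

The states of $\widehat\M$ are the pairs $(s,z)$ with $s\in S^\M$ and $\mu_s(z)>0$. Such a state has label $L(s)$ and rate $e^z$, and it moves to $(s',z')$ with probability $P(s,s')\mu_{s'}(z')$. The initial state is $(s_{init},z_0)$. Define $\widehat\N$ in the same way.

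Relating each $s$ to all $(s,z)$ gives a link from $\M$ to $\widehat\M$ with loss $0$ and drift at most $\beta/2$, and similarly for $\N$. Next, relate a state $(s,z)$ of $\widehat\M$ to a state $(t,z)$ of $\widehat\N$ whenever $(s,t)\in R$. This link relates the initial states and has drift $0$. To couple the successors, first choose $(s',t')$ so that it lies in $R$ with probability at least $1-\varepsilon$. Then couple $\mu_{s'}$ and $\mu_{t'}$ optimally. The result lies in the link with probability at least $(1-\varepsilon)(1-\kappa)=1-\alpha$. \qed
\end{proof}

\begin{proof}[of \Cref{thm:main}]
For item 1, apply \Cref{thm:rounding} with $d=\lceil1/(\sigma-1)\rceil$. For item 2, apply \Cref{thm:padded} with $p=\lfloor(n-2)/(2k)\rfloor$ for large $n$. The opposite bounds are $n\le W(n)\le n^2$. \qed
\end{proof}

\section{Proofs of \Cref{sec:lower}}

\begin{proof}[of \Cref{lem:bisimilar}]
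Let $R$ relate $g$ to $g$, and $(x,\tau)$ to $(y,\tau)$ whenever $\|x-y\|\le p$. For such a pair, $\|x\|$ and $\|y\|$ differ by at most $p$. Hence $\drift(R)\le\delta$ and $|\gamma(x)-\gamma(y)|\le\varepsilon$. The distributions of the next label have total variation distance $|\gamma(x)-\gamma(y)|$, so the next labels can be coupled to agree with probability at least $1-\varepsilon$. If they agree, then the successors are related. Indeed, a letter changes the distance by at most one, and it preserves a distance of exactly $p$, because then $x\equiv y$. \qed
\end{proof}

\begin{proof}[of \Cref{lem:steer}]
Fix a letter $\tau$. For every edge choose a coupling as in the definition of the loss, and glue these couplings. The probability that some link is violated is less than $1/3$. The given state of $\Cnt$ moves to a state labeled $\tau$ with probability at least $1/3$. So there is an outcome of positive probability in which it does so and no link is violated. Since the tree is connected, all new states have label $\tau$. At each node carrying $\Cnt$, the position $x$ has therefore become $\tau(x)$.

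This can be repeated for any sequence of letters. A rotation is obtained by applying $\inc$ between $1$ and $kp$ times. A push at phase $i$ is obtained by rotating by $-i$, applying $\skp$, and rotating by $i$. In both cases, the last letter is $\inc$. \qed
\end{proof}

\begin{proof}[of \Cref{lem:distance}]
By \Cref{lem:steer}, $R$ also relates the positions $0$ and $y-x$. Comparing their rates gives $\delta\|y-x\|/p\le\drift(R)$. As $R$ can relate $g$ only to $g$, and $\gamma(0)=0$, we have $\gamma(y-x)\le\loss(R)<1/3$. Therefore $\varepsilon\|y-x\|/p=\gamma(y-x)\le\loss(R)$. \qed
\end{proof}

\begin{proof}[of \Cref{prop:lock}]
For a state $w$ of $\K$, let $X_j(w)$ be the set of positions that $TV^j$ relates to $w$. Since $V$ is reflexive,
\begin{equation}\label{eq:nested}
X_j(w)\subseteq X_{j+1}(w)\cap X_{j+1}(w')\qquad\text{for all }(w,w')\in V.
\end{equation}
For $0\le j\le2D$, a \emph{$j$-configuration} is a tuple $(a,w,w',b,c)$ with
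\[
(w,w')\in V,\quad a\in X_0(w),\quad b\in X_0(w'),\quad c\in X_j(w),\quad a\not\equiv b .
\]
It forms a diagram with four edges, which carry $T$ (from $a$ to $w$), $V$ (from $w$ to $w'$), $T$ (from $b$ to $w'$) and $TV^j$ (from $c$ to $w$). By (i), \Cref{lem:steer} applies. So a rotation or a push turns a $j$-configuration into a $j$-configuration, provided that $a\not\equiv b$ still holds afterwards.

By (ii) and the reflexivity of $V$, any two of $a,b,c$ have distance at most $Dp$. As $2Dp<kp/2$, no representative $\rep{\cdot}$ wraps around in the computations below. Define the \emph{height} of the configuration as
\[
\Bigl\lfloor\frac{\rep{c-a}}{p}\Bigr\rfloor+\Bigl\lfloor\frac{\rep{c-b}}{p}\Bigr\rfloor .
\]
Rotations do not change the height, and pushes that keep $a\not\equiv b$ do not decrease it. Indeed, a push lowers $\rep{c-a}$ only if it moves $a$ but not $c$. In that case $\rep{c-a}$ was not a multiple of $p$ and drops by one, so the first summand stays the same. The same holds for $b$.

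\smallskip\noindent
\textbf{Step 1: choice of $j$.} By assumption, there are $a,w,w',b$ as in the definition of a configuration. As $V$ is symmetric, we can exchange $(a,w)$ with $(b,w')$ and so assume $\rep{a-b}>0$. Taking $c=a$ gives a $0$-configuration of height at least $0$.

Let $H_j$ be the maximal height of a $j$-configuration. Each summand of the height is at most $D$, and both equal $D$ only if $a=b$. Together with~\eqref{eq:nested}, this gives
\[
0\le H_0\le H_1\le\dots\le H_{2D}\le2D-1 .
\]
These are $2D+1$ integers, so we can fix $j<2D$ with $H_j=H_{j+1}$. Call this value $H$.

\smallskip\noindent
\textbf{Step 2: in every $j$- or $(j+1)$-configuration of height $H$, we have $c\equiv a$ or $c\equiv b$.} Otherwise, push repeatedly at the current phase of $c$, until $c$ first has the phase of $a$ or of $b$. These pushes fix $a$ and $b$, and each raises $\rep{c-a}$ and $\rep{c-b}$ by one. The last push makes one of them a multiple of $p$. The height then exceeds $H$, a contradiction.

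\smallskip\noindent
\textbf{Step 3: in a $j$-configuration of height $H$, each of $w$ and $w'$ determines $c$.} Call $c$ the \emph{front} of a set $X$ of positions if $c\in X$ and $\rep{c'-c}\le0$ for all $c'\in X$. A set has at most one front, since for $c\ne c'$ one of $\rep{c'-c}$ and $\rep{c-c'}$ is positive. We show that $c$ is the front of both $X_{j+1}(w)$ and $X_{j+1}(w')$.

By~\eqref{eq:nested}, $c$ lies in both sets. Suppose that one of them contains a position $c'$ with $\rep{c'-c}>0$. Then $(a,w,w',b,c')$ or $(b,w',w,a,c')$ is a $(j+1)$-configuration. The integer $\rep{c'-a}-\rep{c-a}$ represents $c'-c$ and has absolute value at most $2Dp<kp/2$, so it equals $\rep{c'-c}$. Thus $\rep{c'-a}>\rep{c-a}$, and likewise $\rep{c'-b}>\rep{c-b}$. The height is symmetric in $a$ and $b$. So the new configuration has height at least $H$, and hence exactly $H$. By Step~2, one of $\rep{c'-a}$ and $\rep{c'-b}$ is a multiple of $p$. The corresponding summand is then strictly larger for $c'$ than for $c$. So the height exceeds $H$, a contradiction.

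\smallskip\noindent
\textbf{Step 4: counting.} Fix a $j$-configuration of height $H$, and suppose first that $c\equiv b$. Rotations and pushes preserve this congruence. A push at the phase of $a$ raises $(a-c)\bmod p$ by one, and a push at the phase of $c$ lowers it by one. So we can bring $(a-c)\bmod p$ to any value in $\{1,\dots,p-1\}$ without passing through $0$, that is, keeping $a\not\equiv b$. A final rotation brings $c$ to any position. The height does not decrease, so it remains $H$.

Hence all $kp(p-1)$ pairs of a position $c$ and a different phase for $a$ occur in $j$-configurations of height $H$. The state $w$ determines $c$ by Step~3. It determines the phase of $a$ because $T$ determines phases. So these configurations have pairwise different states $w$. If instead $c\equiv a$, the same argument applies with $b$ and $w'$ in place of $a$ and $w$. \qed
\end{proof}

\begin{proof}[of \Cref{prop:sequence}]
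Suppose that $|\K_i|<kp(p-1)$ for all $i$. We show by induction that every $T_i$ determines phases. This is clear for $T_0$. Let $T=T_{i-1}$ determine phases, and put $V=U_iU_i^{-1}\cup\id$. This link is reflexive and symmetric, and its loss and drift are at most twice those of $U_i$.

Let $x=\alpha/\varepsilon$ in case (a) and $x=\beta/\delta$ in case (b), so that $x\ge1$. The integer $D=\lceil4x+\frac12\rceil$ satisfies
\[
4D<22x\le k,\qquad 2D+1<8x+4,\qquad 2x+\frac{2D+1}{4}\le D .
\]
We check the assumptions of \Cref{prop:lock}. For (i), it suffices to show that $\Lambda=3\alpha+(2D+1)\loss(V)$ is less than $1/3$. In case (a),
\[
\Lambda<3\alpha+(8x+4)\frac\varepsilon4=5\alpha+\varepsilon\le6\alpha\le\frac13 .
\]
In case (b), either $\alpha=0$ and $\Lambda=0$, or
\[
\Lambda<3\alpha+(8x+4)\cdot2\alpha\le27x\alpha\le\frac13 .
\]
For (ii), let $R=TV^{2D+1}T^{-1}$. Then $\loss(R)\le\Lambda<1/3$. In case (a), $\loss(R)\le2\alpha+(2D+1)\varepsilon/4\le D\varepsilon$. In case (b), $\drift(R)\le2\beta+(2D+1)\delta/4\le D\delta$. In both cases, \Cref{lem:distance} gives (ii).

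As $|\K_{i-1}|<kp(p-1)$, \Cref{prop:lock} shows that $TVT^{-1}$ relates only positions of equal phase. Since $T_iT_i^{-1}\subseteq TVT^{-1}$, the link $T_i$ determines phases. This completes the induction.

Now $T_r$ is a link from $\Cnt$ to $\Cnt$ that relates $(0,\inc)$ to $(1,\inc)$. Its loss is at most $\alpha$, and both (a) and (b) imply $\alpha<1/3$. Apply a push at phase $1$ and then a rotation by $-1$. By \Cref{lem:steer}, $T_r$ relates $(-1,\inc)$ to $(1,\inc)$ as well. Since $-1\not\equiv0$, it does not determine phases, a contradiction. \qed
\end{proof}

\begin{proof}[of \Cref{thm:mixed} and \Cref{cor:dtmc}]
Let $U_i$ be a link that witnesses the $i$-th step of the decomposition. Put $T_0=\id$ and $T_i=U_1\cdots U_i$. By \Cref{lem:links}, every $T_i$ has loss at most $\alpha$ and drift at most $\beta$, and $T_r$ relates the initial states. In \Cref{thm:mixed} we have $\alpha\le1/81$. So a step with $\varepsilon_i\le\varepsilon/8$ satisfies (a), and a step with $\delta_i\le\delta/8$ satisfies (b). If every step is of one of these kinds, then the width is at least $kp(p-1)$ by \Cref{prop:sequence}. In \Cref{cor:dtmc}, take $\beta=0$ and note that every step satisfies (a). \qed
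\end{proof}

\begin{proof}[of \Cref{thm:padded}]
\textbf{Parameters.} Let $\kappa=(\alpha-\varepsilon)/(1-\varepsilon)$, so that $\kappa\le\alpha$ and $\kappa\le\delta/(200\beta)$. Put
\[
\varepsilon'=\min\Bigl\{\varepsilon,\frac{\delta}{1000\beta}\Bigr\},\qquad \alpha'=2(\kappa+\varepsilon'),
\]
and define $\theta\in[0,\varepsilon]$ by $(1-\theta)(1-\varepsilon')=1-\varepsilon$. Then $\alpha'\beta\le0.012\,\delta<\delta/81$, and so $0<\varepsilon'\le\alpha'\le1/18$. Moreover, $\alpha'/\varepsilon'\le2+2\max\{\alpha/\varepsilon,5\}\le12\alpha/\varepsilon$, and so $k\ge22\max\{\alpha'/\varepsilon',\beta/\delta\}$. Thus $\varepsilon',\delta,\alpha',\beta,k$ satisfy the numerical conditions in both (a) and (b) of \Cref{prop:sequence}.

\smallskip\noindent
\textbf{The chains.} Let $\Cnt=\Cnt(p,k,\varepsilon',\delta)$. We obtain $\M$ from $\Cnt_0$ by adding an absorbing state with rate $1$ and a new label $f_0$. Every state of $\Cnt$, including $g$, moves to it with probability $\theta$, and its old transition probabilities are multiplied by $1-\theta$. We obtain $\N$ from $\Cnt_1$ in the same way, with a different new label $f_1$. The relation from the proof of \Cref{lem:bisimilar} is a link from $\M$ to $\N$ with drift at most $\delta$ and loss at most $1-(1-\theta)(1-\varepsilon')=\varepsilon$. Hence $\M\sim_{\varepsilon,\delta}\N$.

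\smallskip\noindent
\textbf{Conditioning.} Consider a splitting $\K_0,\dots,\K_r$ of $(\M,\N)$ with budget $(\alpha,\beta)$, and let the link $R_i$ witness its $i$-th step. Call a state \emph{ordinary} if its label is neither $f_0$ nor $f_1$. Let $m(z)$ be the probability that $z$ moves to an ordinary state. Let $\K_i^-$ consist of the ordinary states of $\K_i$, with the same labels, rates and initial state, and with transition probabilities $P^-(z,z')=P(z,z')/m(z)$. If $m(z)=0$, we make $z$ absorbing instead. Then $\K_0^-=\Cnt_0$ and $\K_r^-=\Cnt_1$.

Let $Z$ be the set of tuples $(z_0,\dots,z_r)$ with $(z_{i-1},z_i)\in R_i$ for all $i$. It contains the tuple of initial states. All entries of a tuple in $Z$ have the same label. As $f_1$ does not occur in $\M$ and $f_0$ does not occur in $\N$, all entries are ordinary. We claim that the projection of $Z$ to any two coordinates $i,l$ is a link from $\K_i^-$ to $\K_l^-$ with loss at most $\alpha'$.

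Fix $(z_0,\dots,z_r)\in Z$. Gluing yields a distribution $\pi$ on tuples with marginals $P(z_i,\cdot)$, under which $R_i$ is violated with probability at most $\varepsilon_i$. So $\pi(Z)\ge1-\alpha>0$, and in particular $m(z_i)>0$. Since $z_0$ moves to the label $f_0$ with probability $\theta$, the state $z_i$ does so with probability at least $\theta-\sum_{l\le i}\varepsilon_l$. Similarly, $z_i$ moves to the label $f_1$ with probability at least $\theta-\sum_{l>i}\varepsilon_l$. Therefore
\[
m(z_i)\le m^*\coloneqq1-2\theta+\alpha\qquad\text{for all }i .
\]
Restrict $\pi$ to $Z$ and divide by $m^*$. The $i$-th marginal of the resulting measure is pointwise at most $P^-(z_i,\cdot)$. As $\alpha\ge\theta$, we have $m^*\ge1-\theta$. So the total mass falls short of $1$ by at most
\[
1-\frac{1-\alpha}{m^*}=\frac{2(\alpha-\theta)}{m^*}\le\frac{2(\alpha-\theta)}{1-\theta}=2\bigl(1-(1-\kappa)(1-\varepsilon')\bigr)\le\alpha' .
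\]
Projecting this measure to two coordinates and completing it to a coupling proves the claim.

\smallskip\noindent
\textbf{The links.} Let $T_i$ be the projection of $Z$ to the coordinates $0$ and $i$. It has loss at most $\alpha'$ and drift at most $\beta$. Also, $T_0\subseteq\id$, and $T_r$ relates the initial states.

If $\delta_i=0$, let $U_i$ be the projection of $Z$ to the coordinates $i-1$ and $i$. It has drift $0$ and loss at most $\alpha'$, so it satisfies (b). Otherwise $\varepsilon_i=0$, and we let $U_i$ be the restriction of $R_i$ to ordinary states. For $(z,z')\in U_i$, some coupling of $P(z,\cdot)$ and $P(z',\cdot)$ is concentrated on $R_i$, so $m(z)=m(z')$. If this number is positive, conditioning the coupling on ordinary states gives a coupling of $P^-(z,\cdot)$ and $P^-(z',\cdot)$ that is concentrated on $U_i$. If it is zero, both states are absorbing. Hence $U_i$ has loss $0$ as a link from $\K_{i-1}^-$ to $\K_i^-$, and it satisfies (a).

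In both cases, $T_i\subseteq T_{i-1}U_i$. \Cref{prop:sequence}, with $\varepsilon',\alpha'$ in place of $\varepsilon,\alpha$, now gives $|\K_i|\ge|\K_i^-|\ge kp(p-1)$ for some $i$. \qed
\end{proof}

\section{Proofs of \Cref{sec:transitive}}

\begin{proof}[of \Cref{prop:trans-upper}]
Let the link $R$ witness $\M\sim_{\varepsilon,\delta}\N$. For each $(s,t)\in R$, fix a coupling $\pi_{s,t}$ of $P(s,\cdot)$ and $P(t,\cdot)$ with $\pi_{s,t}(R)\ge1-\varepsilon$. We obtain $\M'$ by adding the elements of $R$ to $\M$ as new states, with the pair of initial states as the new initial state. A state $(s,t)$ has the label and the rate of $s$. It draws $(s',t')$ from $\pi_{s,t}$, and moves to $(s',t')$ if this pair is in $R$ and to $s'$ otherwise. Relating both $(s,t)$ and $s$ to $s$ gives a link with loss and drift $0$, so $\M'\sim\M$. Define $\N'\sim\N$ in the same way, using the second components.

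Now relate each pair in $\M'$ to its copy in $\N'$. This link has loss at most $\varepsilon$ and drift at most $\delta$. Its reflexive and symmetric closure is an $(\varepsilon,\delta)$-bisimulation. The closure is transitive, because every state has at most one partner other than itself. \qed
\end{proof}

\begin{proof}[of \Cref{thm:trans-lower}]
Let $\K=\M'\oplus\N'$, and let $T$ be the union of two links that witness $\Cnt_0\sim\M'$ and $\Cnt_1\sim\N'$. Then $T$ is a link from $\Cnt$ to $\K$ with loss and drift $0$. As $\varepsilon+\delta>0$, \Cref{lem:distance} applied to $TT^{-1}$ shows that $T$ determines phases.

Let $V$ be the transitive $(\alpha,\beta)$-bisimulation. It is a reflexive and symmetric link with loss at most $\alpha$ and drift at most $\beta$, and $V^j=V$ for all $j\ge1$. Condition (i) of \Cref{prop:lock} holds because $2\alpha<1/3$. The link $TV^{2D+1}T^{-1}=TVT^{-1}$ has loss at most $\alpha$ and drift at most $\beta$, so (ii) follows from \Cref{lem:distance} and the choice of $D$. Finally, $TVT^{-1}$ relates the positions $0$ and $1$. Hence $|\K|\ge kp(p-1)$. \qed
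\end{proof}

\end{document}
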